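# Piles of Cubes Are Interactive Proofs: On the Depth of Learned Physical Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural simulators predict a step of rigid-body dynamics with a few rounds of message passing, and rely on a hierarchy for long-range effects. This design raises two questions: 1) Can any hierarchy keep the depth small as scenes grow? 2) What does gravity change? We answer both for identical cubes that are piled on a floor and released from rest.

We show that every game against chance can be built as a pile of polynomial size. The pile stands still if the player can always win, and is essentially in free fall if the player loses half the time. This holds for every friction law and survives moving each cube by 1% of its side. Consequently, unless every polynomial-time computation has circuits of polylogarithmic depth, there are distributions of piles on which no network of polylogarithmic depth beats a blind guess, namely that everything falls at half the gravitational acceleration. The assumption is also necessary. On the positive side, a subequivariant network of constant width with $O(h^2/\varepsilon)$ rounds is $\varepsilon$-accurate on all frictionless piles of height $h$, whatever the number of cubes.

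## 1 Introduction

Learned simulators replace the contact solver of a physics engine by a graph neural network [1, 2, 3]. The Subequivariant Graph Neural Network (SGNN) of Han et al. [4] is designed for objects under gravity. It keeps the symmetries that fix the gravity vector, and it passes messages between particles and objects to capture long-range interactions. Its benchmarks include falling cubes and the block towers of Physion [5].

Han et al. give a universality theorem for a single message function. That theorem does not say whether a shallow network of such functions can predict a whole scene. Rigid contact transmits force instantly, so local message passing needs many rounds on a tall tower. Hierarchies are meant to remove this obstacle. If touching bodies were glued together, they would succeed: one would only need the connected components of the contact graph, which can be computed in polylogarithmic depth.

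Real contacts can push but cannot pull. We show that this makes a single instant of the dynamics inherently sequential. A load that enters the top of a pile is conserved on its way down, just as probability is. A beam on two supports divides it like a fair coin. A beam on three supports leaves the division undetermined, and the pile stands if *some* division works. These are the two moves of an interactive proof.

Our contributions are as follows. **1.** We compile every game against chance into a pile of identical cubes, with an asymptotically maximal gap between standing and falling (Theorem 1), and then every Boolean circuit (Theorem 2). **2.** We prove that shallow networks can beat the blind guess if and only if all of $\mathsf P$ has circuits of polylogarithmic depth (Theorem 3). This covers arbitrary pooling, attention, activations and weights. **3.** We show that the depth needed for frictionless piles is bounded in terms of their height alone (Theorem 4).

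## 2 Related Work

**GNN-based simulators.** Long-range effects have been handled by particle hierarchies [2, 3, 4], virtual hubs [6] and iterated learned constraints [7]. Whether tower stability calls for simulation or for a feedforward judgment is also a question in intuitive physics [8, 9]. Completeness theorems for geometric networks [10, 11] do not bound the complexity of the readout. Lower bounds based on locality and bandwidth [12] do not apply to wide global attention. We use circuit depth, as Merrill and Sabharwal [13] do for transformers.

**Complexity of contact.** Frictionless stability is a linear program [14]. With friction, certain stability and consistency questions are NP-hard [15, 16]; see [17] for a recent survey. Moving bodies can compute over long times [18]. Our instances differ in that they are at rest, have the same answer under every friction law, and can be decided by linear programming. To our knowledge, no depth barrier was known for approximating such scenes. Our beams adapt the slowly widening brick walls of Paterson and Zwick [19] and the mass-moving view of stacks in [20].

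**Interactive proofs.** Games against chance are due to Papadimitriou [21], and solving them exactly is $\mathsf P$-complete [22]. Fortnow and Lund [23] showed that $\mathsf P$ has public-coin proofs whose verifier uses very little memory. We obtain this known fact from the sum-check protocol [24], in the form given by Goldwasser, Kalai and Rothblum [25]. The new step is the mechanical realization.

## 3 The Depth of Contact Dynamics under Gravity

### 3.1 Background

**Piles.** Let $\vec e$ be the upward unit vector and let $\vec g=-\vec e$. A *pile* consists of $M$ uniform cubes of unit side and unit mass, at rest above the floor $z=0$. Each cube occupies a layer $k-1\le z\le k$ for an integer $k\ge1$, and cubes in the same layer do not touch. The largest $k$ is the *height* $h$.

A *grid pile* has axis-parallel cubes with centers in $(\mathbb Z/100)^3\cap[-M,M]^3$. A *$\delta$-perturbation* applies to each cube a horizontal rigid motion that moves none of its points by more than $\delta$.

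An acceleration field $\mathbf a$ assigns to each cube $Q$ a linear acceleration $\vec a_Q$ and an angular acceleration $\vec\alpha_Q$. Integrating the squared acceleration over all material points gives
$$\|\mathbf a\|^2=\sum_Q\Big(|\vec a_Q|^2+\tfrac16|\vec\alpha_Q|^2\Big).$$
We write $\mathbf g$ for free fall, so $\|\mathbf g\|^2=M$. The *error* of a prediction $\hat{\mathbf a}$ is the root mean square $\|\hat{\mathbf a}-\mathbf a\|/\sqrt M$.

**Definition 1 (Admissible acceleration).** A field $\mathbf a$ is *admissible* if it satisfies three conditions.

- **(A1) No adhesion.** There are finitely many equal and opposite forces at contact points that exert on each cube $Q$ the net force $\vec a_Q-\vec g$ and the net torque $\vec\alpha_Q/6$ about its center. Their vertical components are compressive. Their horizontal components are unrestricted.
- **(A2) No penetration.** At each contact point, the vertical acceleration of the upper body is at least that of the lower body.
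- **(A3) No energy creation.** $\|\mathbf a\|^2\le\langle\mathbf a,\mathbf g\rangle$.

A *contact law* assigns an admissible field to each pile. The *frictionless law* takes the projection $\mathbf a^*$ of $\mathbf g$ onto the cone defined by (A2). Solutions with Coulomb friction are admissible for every coefficient, because the contact forces do no positive work.

Condition (A3) is equivalent to $\|\mathbf a-\mathbf g/2\|^2\le M/4$. **The blind guess $\mathbf g/2$ therefore has error at most $1/2$ on every pile.**

**Networks.** We consider feedforward networks with $T$ layers, at most $Z$ units and connections, and numbers of $b$ bits. A unit may apply an arbitrary function to two earlier numbers. It may also combine any set of earlier numbers along a balanced binary tree, as in a sum or a maximum.

Masked aggregation, pooling, inner products and attention each take a constant number of such layers. The model thus includes SGNN, multiscale GNNs and transformers. A family is *shallow* if $T$, $b$ and $\log Z$ are all $(\log M)^{O(1)}$. Boolean circuits always have fan-in two and need not be uniform.

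**Games.** A *game* has nodes $1,\dots,S$ and starts at node $1$. Node $S-1$ accepts and node $S$ rejects. Every other node $s$ has two successors $s',s''>s$, possibly equal, and is either a *choice* or a *coin*. The least achievable probability of rejection satisfies $\rho(S-1)=0$, $\rho(S)=1$, and
$$\rho(s)=\min\{\rho(s'),\rho(s'')\}\ \text{ at a choice},\qquad \rho(s)=\tfrac12\big(\rho(s')+\rho(s'')\big)\ \text{ at a coin}.$$

### 3.2 Piles that Play Games

A pile *stands* if its only admissible field is $\mathbf 0$. It *collapses* if every admissible field satisfies $\|\mathbf a-\mathbf g\|^2\le\sqrt M$. A collapsing pile is within error $M^{-1/4}$ of free fall.

**Theorem 1.** *For every game with $S$ nodes there is an explicit grid pile of $S^{O(1)}$ cubes with the following properties. If $\rho(1)=0$, the pile and all its $\frac1{100}$-perturbations stand. If $\rho(1)\ge\frac12$, they all collapse.*

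The proof is in Appendix A.1 and addresses three difficulties. First, cubes are short, so we build long beams as corbelled walls that ballast holds together. Second, vertical forces cannot move the centroid of a load. We therefore represent each node by a pair of pillars that is symmetric about one central axis. Third, friction could bias the coins. A tall pillar can transmit almost no horizontal force without toppling, so tall pillars between the beams neutralize friction of any strength.

**Comparison with a direct encoding.** One could encode an OR gate as a choice and an AND gate as a coin. A false circuit of depth $d$ might then send only a fraction $2^{-d}$ of the load to the rejecting node. The weight of the structure would hide this signal unless the load had exponentially many cubes. An interactive proof keeps the rejected fraction above one half.

**Theorem 2.** *Let $f:\{0,1\}^n\to\{0,1\}$, $n\ge2$, be computed by a layered NAND circuit of width $n$ and depth $d$. There is an integer $M$ with*
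$$\max(n,d)\le M\le(2d\log_2 n)^{O(\log n)},$$
*and there are grid piles $\mathcal P(x)$ of $M$ cubes, such that $\mathcal P(x)$ stands if $f(x)=1$ and collapses if $f(x)=0$. The same holds for their $\frac1{100}$-perturbations. The coordinates of $\mathcal P(x)$ are computed from $x$ by a circuit of depth $O(\log M)$.*

The proof is in Appendix A.2.

### 3.3 Application to Simulators with Hierarchical Modeling

**Theorem 3.** *The following statements are equivalent.*

1. *Every language in $\mathsf P$ has circuits of polylogarithmic depth.*
2. *For every $\varepsilon>0$, some shallow family has error at most $\varepsilon$ on every grid pile under the frictionless law.*
3. *There are a contact law and constants $\varepsilon,k>0$ with the following property. For all large $M$ and every distribution on grid piles of $M$ cubes, some network with $T,b,\log Z\le(\log M)^k$ has expected error at most $\frac12-\varepsilon$.*

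Statement 1 says that no efficient computation is inherently sequential, and it is widely believed to be false. If it is false, then for infinitely many $M$ there is a distribution of piles on which the best shallow network is no better than the blind guess, up to $\varepsilon$. The network may depend on the distribution, so more training data cannot help.

The proof is in Appendix A.3, which also gives rates under stronger assumptions:

- If some language in $\mathsf P$ needs depth $n^{\Omega(1)}$, then networks with polylogarithmic $b$ and $\log Z$ need $T\ge2^{\Omega(\sqrt{\log M})}$.
- Suppose that some circuits of depth $d$ and width $(\log d)^{O(1)}$ need depth $d^{\Omega(1)}$ among circuits of size $2^{(\log d)^2}$. This is the kind of sequentiality assumed for hash chains [26]. Then networks with $Z=M^{O(1)}$ and $b=O(\log M)$ need $T\ge M^{\Omega(1/\log\log M)}$.

The hard piles are tall, and this is unavoidable.

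**Theorem 4.** *There is a subequivariant message-passing network of constant width, on the graph of cubes and vertices of their contact polygons, whose error after $T$ rounds is at most $Ch^2/T$ on every frictionless pile of height $h$. The constant $C$ is absolute, and the weights depend on neither the pile nor $M$.*

The network unrolls accelerated projected gradient descent, a known contact solver [27, 28]. Its independence of $M$ comes from gravity: a contact carries only the cone of cubes above it. The proof is in Appendix A.4.

## 4 Discussion

**Limitations and Future Work.** The depth lower bound rests on a complexity assumption, which Theorem 3 shows cannot be removed. The polynomial in Theorem 1 is very large, and the hard distributions are engineered. The results therefore make no numerical prediction for current benchmarks. Theorem 4 assumes frictionless contact and known contact polygons. Whether Theorem 2 holds with polynomially many cubes remains open.

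**Conclusion.** A hierarchy shortens the distance that information must travel. Under a standard assumption, contact also requires sequential computation that no hierarchy can reduce to polylogarithmic depth. For frictionless piles, it suffices to let the number of rounds grow with the extent of the scene along gravity.

## A Theoretical Preliminaries and Proofs

### A.1 Proof of Theorem 1

We construct a *nominal* pile of axis-parallel cubes and prove both claims for all its $\frac1{50}$-perturbations. Rounding the centers to the grid moves each cube by less than $\frac1{100}$, so this suffices. The proof has four lemmas.

**Beams.** Fix a horizontal point $o$, a horizontal vector $v$ with $\|v\|_\infty=3/5$, and an integer $L$, called the *size*. Fix also nonempty sets $I,O$ of even integers in $[-L,L]$ with $|I\cup O|\ge2$. Put
$$R=50000L^2+1,\qquad H=12LR.$$
Number the layers $\ell=0,\dots,H$ downward. The beam has a cube in layer $\ell$, centered over $o+jv$, exactly when
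$$j\equiv\ell\ (\mathrm{mod}\ 2),\quad |j|\le4L,\quad \operatorname{dist}(j,I)\le\lceil\ell/R\rceil,\quad \operatorname{dist}(j,O)\le\lceil(H-\ell)/R\rceil .$$
It has at most $B=5L(H+1)$ cubes, and cubes in one layer are at least $1/5$ apart. The top layer consists of the *inputs* $I$ and the bottom layer of the *outputs* $O$.

Describe the point $o+tv$ by its coordinate $t$. A *site* is a point with $t\in\frac14+\frac12\mathbb Z$. Cube $j$ covers the four sites in $(j-1,j+1)$, each with a margin of at least $1/20$. Cubes $j$ and $j+1$ in adjacent layers share two sites.

In the next two lemmas all forces are vertical. A downward force $p_i$ acts at the center of each input, and an upward force $q_j$ acts at the center of each output.

**Lemma 1.** *Ignore the weights of the cubes. Suppose $p,q>0$ have equal sums and equal first moments, and let $\theta$ be their smallest entry. Then compressive forces at the sites balance every cube. Moreover, the contacts in which both sites carry at least $\theta/(400L)$ connect all the cubes.*

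*Proof.* A weightless cube is balanced when the forces above and below it have the same sum and first moment.

*Walls.* Let $J\subseteq(-4L,4L)$ be an open interval with integer ends. Suppose that $R-1$ consecutive layers contain every cube $j\in\bar J$ of the appropriate parity. Let $\mu,\mu'$ be probability vectors on the sites of $J$ with equal means and all entries at least $1/(192L)$. We claim that these layers can turn $\mu$ into $\mu'$ while every site of $J$ carries at least $1/(400L)$.

Number the sites consecutively. There are at most $16L$ of them. Let $\Delta_k$ be the vector $(1,-2,1)$ centered at site $k$. Since the sums and means agree,
$$\mu'-\mu=\sum_{k\text{ interior}}c_k\Delta_k,\qquad c_k=\sum_{k'<k}(k-k')(\mu'-\mu)_{k'},\qquad |c_k|\le16L .$$
Any three consecutive sites lie on a single cube in one of any two consecutive layers. Each pair of layers can therefore add $c_k\Delta_k/(25000L^2)$ for all $k$.

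After each pair, the force vector lies on the segment from $\mu$ to $\mu'$. Within a pair, each entry deviates from it by at most $64/(25000L)$. The claim follows from $\frac1{192}-\frac{64}{25000}>\frac1{400}$.

*Spreading one input.* Apply a unit force at $i\in I$, and put $J_r=(i-r,i+r)\cap(-4L,4L)$. There is a probability vector $\mu_r$ on the sites of $J_r$ with mean $i$ and entries at least $1/(32L)$. To obtain it, let $c$ be the midpoint of $J_r$ and average the uniform vector with one of mean $2i-c$. The latter exists because either $c=i$, or $|i-c|\le L$ and $J_r$ has half-length at least $3L$.

Layer $0$ spreads the force uniformly over the four sites of $J_1$. For $r=1,\dots,5L$, use layers $(r-1)R+1,\dots,rR-1$ as a wall on $J_r$ that produces $\mu_r$.

Since $R$ is odd and $i$ is even, layer $rR$ has a cube centered at each end of $J_r$ that lies in $(-4L,4L)$. List the sites of such a cube from the inside outward, and add $(3,-5,1,1)/(192L)$. This preserves the sum and the first moment. Every site of $J_{r+1}$ then carries at least $1/(192L)$, so the induction continues. Below layer $5LR$, the force vector is $\mu_{5L}$, which is spread over all of $(-4L,4L)$.

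*Assembly.* Superpose these force systems with coefficients $p_i$. Do the same upside down for the outputs, in layers $7LR,\dots,H$. The two resulting vectors have equal sums and means, and after normalization their entries are at least $1/(32L)$. The layers in between are full. Use $R-1$ of them as a wall and let the rest pass the forces straight down.

Every cube of the upper part has a loaded contact with the layer below it, and every cube of the lower part has one with the layer above it. All contacts of the middle part are loaded. This gives connectivity with the stated bound. ∎

**Lemma 2.** *Now include the weights. Suppose that $p$, $q$ and the weights have zero resultant and zero moment, and that all entries of $p$ and $q$ are at least $K_0=10^5L^3B$. Then compressive forces at the sites balance every cube.*

*Proof.* Choose two inputs or outputs at different coordinates. They are at least $2$ apart, so signed forces of size at most $3LB$ there balance the resultant and moment of the weights. Subtract these forces from $(p,q)$ and apply Lemma 1 to the remainder. We obtain a spanning tree of contacts whose sites each carry at least
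$$(K_0-3LB)/(400L)\ge120L^2B .$$

The weights and the two signed forces have total absolute size at most $7LB$. Route them through the tree, allowing signed contact forces. A contact must transmit a force of at most $7LB$ and a moment of at most $8L\cdot7LB$ about either of its sites. The sites are $1/2$ apart, so each needs a force of size at most $17L\cdot7LB<120L^2B$. The sum of the two force systems is therefore compressive. ∎

**The pile.** Set $\Lambda=100S$ and $L=10\Lambda$. From now on, $H$, $B$ and $K_0$ denote the values for size $L$. They dominate the values for size $\Lambda$. Set $K=4K_0$, and write $[x,y]$ for the horizontal point $\frac35(x,y)$.

A *pillar* is a vertical stack of cubes. The *center* is the pillar at the origin, and *pair $y$* consists of the pillars at $\pm[L,y]$. Node $s$ owns pair $y_s=5\Lambda+10s$. We use three kinds of beams.

- The *radial beam $y$* has size $L$, $o=0$ and $v=[1,y/L]$. Coordinate $0$ is the center, and coordinates $\pm L$ are pair $y$.
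- The two *cross beams* have size $\Lambda$, $o=\pm[L,0]$, $v=[0,1]$, $I=\{0\}$ and $O=\{\pm\Lambda\}$. They are placed in the same layers.
- The *lever* has size $L$, $o=0$, $v=[0,1]$, $I=\{0,L\}$ and $O=\{L/2,L\}$.

We build downward. A beam ends the pillars at its inputs and starts new ones at its outputs. All other pillars continue past it. Each beam, or pair of cross beams, is followed by $K$ layers containing only pillars. We also give each pillar a *value*, which is used only in the analysis.

Begin with $K$ layers of the center, of value $\rho(1)$, and of every pair $y_s$, of value $\rho(s)$. On the center stands the *load*, a column of $W$ further cubes. Radial beam $y_1$ then takes the center and pair $y_1$ to pair $y_1$, of value $\rho(1)$. For $s=1,\dots,S-2$, perform the applicable rows below in order.

| Step | Beam | Inputs → outputs | Output values |
|---|---|---|---|
| Fetch | radial $y_s$ | pair → center | $\rho(s)$ |
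| If choice | radial $\Lambda$ | center → pair, center | $\rho(s')$, $\rho(s'')$ |
| If choice | radial $-\Lambda$ | center → pair | $\rho(s'')$ |
| If coin | radial $0$ | center → pair | $\rho(s)$ |
| If coin | cross beams | pair $0$ → pair $\Lambda$, pair $-\Lambda$ | $\rho(s')$, $\rho(s'')$ |
| Gather | radial $\Lambda$ | pair → center | $\rho(s')$ |
| Store | radial $y_{s'}$ | center, pair → pair | $\rho(s')$ |
| Gather | radial $-\Lambda$ | pair → center | $\rho(s'')$ |
| Store | radial $y_{s''}$ | center, pair → pair | $\rho(s'')$ |

Next, fetch the rejecting pair $y_S$ to the center, with value $1$. Let $M_1\ge2KS$ be the number of cubes placed so far, excluding the load.

Place the lever under the center. On its other input $[0,L]$, stand a *counterweight* of $3M_1$ cubes, with value $-1$. The two output pillars of the lever have value $0$. After $K$ layers they reach the floor, together with the accepting pair, which also has value $0$.

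The *base* consists of all cubes outside the load. Let $M_0$ be their number, and set
$$W=\big(2(K+1)^2M_0\big)^2 .$$
All these quantities are polynomial in $S$.

There are no unintended contacts. The values of $y$ in use differ by at least $10$ and satisfy $|y|\le L$. A cube $[j,jy/L]$ of a radial beam thus differs from every pillar of another pair by at least $3$ in one bracket coordinate. The center is present above a radial beam only as an input. Cross beams stay within $|y|\le4\Lambda$, the lever lies on $x=0$, and the counterweight is far from every earlier beam. These clearances survive a $\frac1{50}$-perturbation.

**Lemma 3.** *If $\rho(1)=0$, every $\frac1{50}$-perturbation stands.*

*Proof.* We first balance the nominal pile from the top down. Pillars carry forces along their axes, and the two pillars of a pair carry equal forces. Every input force is at least $K=4K_0$.

Each beam other than the lever is symmetric under $t\mapsto-t$. Symmetric output forces with the correct sum therefore balance its moment. This determines the outputs, except at the first beam of a choice. There, select a successor that attains $\rho(s)$. Give $K_0$ to each output pillar of the other successor, and give the rest to the selected one. All output forces are at least $K_0$, so Lemma 2 applies.

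Track the sum of value times force over the current pillars. The load contributes $\rho(1)W=0$. Each cube increases the sum by at most $1$, and each choice by at most $2K_0$ more. A coin preserves it apart from added weight, because a cross beam splits its force equally. The force $F_{\rm rej}$ that the center exerts on the lever thus satisfies
$$K\le F_{\rm rej}\le M_1+2K_0S\le2M_1 .$$
Taking moments about $t=L$ gives $|q_{L/2}-2F_{\rm rej}|\le10B$. Hence $q_L\ge3M_1-F_{\rm rej}-10B$. Both outputs exceed $K_0$, and Lemma 2 balances the lever.

Now perturb the cubes and keep all force magnitudes. Working downward, translate the forces beneath each cube by the force-weighted average of the translations of its center and of the forces above it. This preserves moment balance. By induction, every translation has length at most $1/50$. The nominal margins are at least $1/20>2/50$, so all forces still act at contact points.

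We have found vertical contact forces $\lambda_i\ge0$ that balance gravity. Let $\mathbf a$ be admissible, and let $u_i\ge0$ be its relative vertical acceleration at contact $i$. Virtual work gives $\langle\mathbf a,\mathbf g\rangle=-\sum_i\lambda_iu_i\le0$. By (A3), $\mathbf a=\mathbf 0$. ∎

**Lemma 4.** *If $\rho(1)\ge\frac12$, every $\frac1{50}$-perturbation collapses.*

*Proof.* Fix an admissible $\mathbf a$ and forces as in (A1). Let $F$ be the vertical force between the load and the base, and put
$$D=\sum_{Q\in\text{base}}\Big(|\vec a_Q-\vec g|+\tfrac16|\vec\alpha_Q|\Big),\qquad U=F+D .$$
The net contact force on any set of base cubes has norm at most $D$. The net torque about a point within distance $K$ of their centers has norm at most $KD$. In particular, the vertical forces supporting base cubes at any one height sum to at most $U$.

*Pillars suppress friction.* Consider the $K$ pillar cubes adjoining an input or output of a beam. Let $\vec\tau$ be the horizontal force that they exchange with the beam. Take moments about the nominal axis point in the plane of their far end.

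Horizontal forces in that plane contribute no horizontal torque. The vertical forces at each end are compressive, sum to at most $U$, and act within distance $1$ of the axis. Therefore
$$K|\vec\tau|\le2U+KD. \tag{1}$$

*Beams conserve force and moment.* Let $N_i\ge0$ be the vertical force at an input or output $i$ of a beam, and let $x_i$ be its nominal horizontal position. Then
$$\Big|\sum_{\rm in}N_i-\sum_{\rm out}N_i\Big|\le D,\qquad \Big|\sum_{\rm in}N_i(x_i-o)-\sum_{\rm out}N_i(x_i-o)\Big|\le3U+2KD. \tag{2}$$
For the second bound, take moments about $o$ in the bottom plane of the beam. Replacing the actual contact positions by nominal ones costs at most $2U$. There are at most three inputs, at height at most $H+1\le K/6$. By (1), their horizontal forces contribute at most $U+KD/2$. The net torque is at most $KD$.

*Value is almost monotone.* Each beam has an affine function $\varphi$ on the plane that equals the value at each input and is at most the value at each output. For a radial beam it is constant. For a cross beam it interpolates $\rho(s')$ and $\rho(s'')$. For the lever it is $1-2t/L$. In every case $|\varphi(o)|\le1$ and $|\nabla\varphi|\le1/\Lambda$. By (2),
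$$\sum_{\rm out}\mathrm{value}_i\,N_i\ \ge\ \sum_{\rm in}\mathrm{value}_i\,N_i-D-\frac{3U+2KD}{\Lambda}.$$

Sum this over the beams, of which there are at most $8S$. Values lie in $[-1,1]$, so changes of force along the pillars cost at most $D$ in total. Free tops carry no force, the load contributes $\rho(1)F$, and all pillars on the floor have value $0$. Since $8S/\Lambda=0.08$,
$$0\ \ge\ \tfrac12F-D-8SD-0.08\,(3F+3D+2KD).$$
As $K\ge100S$, this yields $F\le KD$.

*Energy.* By (A3) and the Cauchy–Schwarz inequality,
$$\|\mathbf a-\mathbf g\|^2\le\langle\mathbf g-\mathbf a,\mathbf g\rangle=\sum_Q(\vec a_Q-\vec g)\cdot\vec e\le F+D\le(K+1)\sqrt{2M_0}\,\|\mathbf a-\mathbf g\| .$$
Hence $\|\mathbf a-\mathbf g\|^2\le2(K+1)^2M_0=\sqrt W\le\sqrt M$. ∎

Lemmas 3 and 4 prove Theorem 1.

### A.2 Proof of Theorem 2

We recall the protocol of [24, 25] in order to count its states.

Pad the width to $2^m$, where $m=\lceil\log_2n\rceil$. Let $\mathbb F$ be a field of characteristic two with $10md\le|\mathbb F|<20md$. Let $V_t:\mathbb F^m\to\mathbb F$ be the multilinear extension of the gate values in layer $t$, where layer $0$ is the input. Let $E_t(z,u,w)$ be the multilinear extension of the indicator that gate $z$ in layer $t$ has the ordered inputs $u,w$. Then
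$$V_t(z)=\sum_{u,w\in\{0,1\}^m}E_t(z,u,w)\big(1-V_{t-1}(u)V_{t-1}(w)\big),$$
because both sides are multilinear in $z$ and agree at Boolean points.

The verifier holds a claim $V_t(z)=c$, initially the claim that the output gate has value $1$. It reduces the claim by one layer in two steps.

1. For each of the $2m$ summation variables, the player names a polynomial of degree at most two, purportedly the remaining sum as a function of that variable. The verifier checks that its values at $0$ and $1$ add up to the current claim. It then fixes the variable at random and takes the polynomial's value there as the new claim.
2. Once $u,w\in\mathbb F^m$ are fixed, the player names a polynomial $q$ of degree at most $m$, purportedly $r\mapsto V_{t-1}(u+r(w-u))$. The verifier checks that $E_t(z,u,w)(1-q(0)q(1))$ equals the current claim. It picks a random $r$ and continues with the claim $V_{t-1}(u+r(w-u))=q(r)$.

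A failed check rejects. At layer $0$, the verifier accepts exactly when the claim is true.

If $f(x)=1$, honest play always wins. If a claim is false, a polynomial that passes the check differs from the true one. The next claim is then false, except with probability at most the degree bound divided by $|\mathbb F|$. If $f(x)=0$, the player therefore wins with probability at most $5md/|\mathbb F|\le\frac12$.

The verifier stores counters and $O(m)$ field elements. Read the player's messages and draw the random elements one bit at a time. The memory states then form an acyclic game with $(2md)^{O(m)}$ nodes, and at least $\max(n,d)$ nodes. Apply Theorem 1.

Only the final nodes depend on $x$. The node for $(z,c)$ points to the accepting or the rejecting node according to whether $V_0(z)=c$. This test is a conjunction of $\log_2|\mathbb F|$ parity checks on $x$, so it has depth $O(\log M)$.

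In the pile, such a pointer only determines which of two existing pairs a Store beam uses. Both options occupy the same layers and use the same number of cubes. Thus $M$ does not depend on $x$, and the cubes can be numbered so that each position depends on at most one test. ∎

### A.3 Proof of Theorem 3

**(1 ⇒ 2).** The frictionless field solves a convex quadratic program with rational data, and such programs are solvable in polynomial time [29]. Round the solution to $O(\log(M/\varepsilon))$ bits per coordinate. By statement 1, each output bit has a circuit of polylogarithmic depth, and hence of quasipolynomial size. These circuits form a shallow network.

**(2 ⇒ 3).** Take $\varepsilon=1/4$.

**(3 ⇒ 1).** Let $f$ and $\mathcal P(x)$ be as in Theorem 2, and put $y(x)=1-f(x)$. Under any contact law, $\|\mathbf a-y(x)\mathbf g\|/\sqrt M\le M^{-1/4}$.

Given a network, clip the predicted downward acceleration of each cube to $[0,1]$ and round it to a multiple of $1/M$. Let $\hat y(x)$ be the average over the cubes. Then
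$$|\hat y(x)-y(x)|\le\|\hat{\mathbf a}-\mathbf a\|/\sqrt M+2M^{-1/4}.$$

Suppose that for every distribution of $x$, some network with parameters $(T,Z,b)$ has expected error at most $\frac12-\varepsilon$. There are finitely many inputs $x$ and finitely many functions $\hat y$. For large $M$, the minimax theorem gives a distribution over networks with
$$\mathbb E\,|\hat y(x)-y(x)|\le\tfrac12-\tfrac\varepsilon2\qquad\text{for every }x.$$
By Hoeffding's inequality and a union bound, some sample of $O(n/\varepsilon^2)$ networks has average deviation below $\frac12$ on all $2^n$ inputs. Comparing the average of their values $\hat y$ with $\frac12$ computes $f$.

Any function of two $b$-bit numbers has a circuit of depth $O(b)$ and size $2^{O(b)}$. The final summation and comparison take depth $O(\log M)$. Therefore $f$ has a circuit of
$$\text{depth }O(Tb\log Z+\log M)\quad\text{and size }(MZ2^b)^{O(1)}. \tag{3}$$
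A language in $\mathsf P$ has layered NAND circuits of polynomial width and depth, for which $\log M=O(\log^2n)$. Under statement 3, the depth in (3) is polylogarithmic in $n$. ∎

The two rates in Section 3.3 also follow from (3). For the first, $n\ge2^{\Omega(\sqrt{\log M})}$. For the second, $\log M=O(\log d\log\log d)$. The circuit in (3) then has size below $2^{(\log d)^2}$, and $d\ge M^{\Omega(1/\log\log M)}$.

### A.4 Proof of Theorem 4

Let $A\mathbf a$ list the relative vertical accelerations at the vertices $\vec p_i$ of all contact polygons. Condition (A2) reads $A\mathbf a\ge0$. Each row of $A$ has bounded norm and each cube meets a bounded number of rows, so $\|A\|^2\le\kappa$ for an absolute constant $\kappa$.

Put $\mathbf a_\lambda=\mathbf g+A^*\lambda$. By duality for projection onto a cone, $\mathbf a^*=\mathbf a_{\lambda^*}$, where $\lambda^*$ minimizes $G(\lambda)=\frac12\|\mathbf a_\lambda\|^2$ over $\lambda\ge0$. The entries of $\lambda^*$ are the contact forces.

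**Lemma 5.** $\|\lambda^*\|_2=O(h^2\sqrt M)$.

*Proof.* Let $N_Q$ be the total force beneath $Q$, and let $\beta_Q=(\vec a^{\,*}_Q-\vec g)\cdot\vec e$. Let $\Theta_{QQ'}$ be the fraction of $N_{Q'}$ that is carried by $Q$, taken to be zero if $N_{Q'}=0$. Newton's law gives $N=\beta+\Theta N$. Since $\Theta^h=0$, we have $N=\sum_{k<h}\Theta^k\beta$.

The nonnegative matrix $\Theta^k$ has column sums at most $1$. Its row $Q$ is supported on cubes that lie $k$ layers above $Q$ and within horizontal distance $\sqrt2\,k$ of it. There are $O((k+1)^2)$ such cubes, so the row sums are $O((k+1)^2)$. The Schur test gives $\|\Theta^k\|=O(k+1)$.

Finally, $\|\lambda^*\|_2\le\|N\|_2$ and $\|\beta\|_2\le\|\mathbf a^*-\mathbf g\|\le\sqrt M$. ∎

Accelerated projected gradient descent starts from $\lambda^0=\mu^0=0$ and iterates
$$\lambda^{t+1}=\max\big(0,\ \mu^t-A\mathbf a_{\mu^t}/\kappa\big),\qquad \mu^{t+1}=\lambda^{t+1}+\gamma_t(\lambda^{t+1}-\lambda^t),$$
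with universal coefficients $\gamma_t$. For a convex $G$ with $\kappa$-Lipschitz gradient, it satisfies $G(\lambda^T)-G(\lambda^*)\le2\kappa\|\lambda^*\|_2^2/(T+1)^2$ [27, Theorem 4.4].

The field $\mathbf a^*$ is the point of least norm in the convex set $\{\mathbf a_\lambda:\lambda\ge0\}$. Hence $\frac12\|\mathbf a_\lambda-\mathbf a^*\|^2\le G(\lambda)-G(\lambda^*)$ for all $\lambda\ge0$. By Lemma 5, the error of $\mathbf a_{\lambda^T}$ is $O(h^2/T)$.

It remains to write one iteration as message passing. Let $\vec p_i$ be a contact vertex on a cube $Q$ with center $\vec c_Q$, and put
$$\vec d=\vec p_i-\vec c_Q,\qquad s_{iQ}=2\,\vec d\cdot\vec g\in\{\pm1\},\qquad \vec r_{iQ}=\vec d-(\vec d\cdot\vec g)\,\vec g .$$
Each cube pools one scalar and one vector, and each contact vertex reads them back:
$$n_Q=\sum_is_{iQ}\mu_i,\qquad \vec m_Q=\sum_is_{iQ}\mu_i\vec r_{iQ},\qquad (A\mathbf a_\mu)_i=\sum_{Q\ni\vec p_i}s_{iQ}\big(n_Q-1+6\,\vec m_Q\cdot\vec r_{iQ}\big).$$
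After a final pooling of $\lambda^T$, the particle at offset $\vec r$ in $Q$ outputs
$$\big(1-n_Q-6\,\vec m_Q\cdot\vec r\big)\,\vec g+6\,(\vec g\cdot\vec r)\,\vec m_Q ,$$
which is its acceleration under $\mathbf a_{\lambda^T}$.

All scalars are functions of earlier scalars and of inner products among the vector features and $\vec g$. All vectors are combinations of these features and $\vec g$ with scalar coefficients. This is the subequivariant form of [4], with a constant number of channels. ∎
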